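\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vzero{\boldsymbol{0}}
\newcommand\f{\mathrm{f}}
\newcommand\dd{\mathrm{d}}
\newcommand\sh{\mathsf{Z}}
\newcommand\eps{\varepsilon}

\begin{document}

\title{Euler Turnpike and Sharp Stopping Time for High-Order Integrator Chains Under Position Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Position constraints can force a time-optimal trajectory to swing repeatedly between the two position limits. This paper determines how many swings occur and how much time they cost, for the chain of $n$ integrators with a symmetric input bound and a bounded position. For $n\geq2$ and all feasible boundary states, the numbers of switchings and of contacts with the limits both equal $t_\f/\tau$ up to $3n$, where $t_\f$ is the optimal time and $\tau$ is the half-period of the Euler spline that fits the bounds. For $n\geq4$, every long optimal trajectory follows shifts of this spline exponentially closely, away from a bounded number of instants. The main result is a sharp law for every $n\geq4$. Among states that can be kept within the bounds with relative margin $\eps$, the worst-case time to stop is $\tau\ln(1/\eps)/\ln\rho_n+O(\tau)$, where $-\rho_n$ is an explicit root of an Euler--Frobenius polynomial. At these orders the Euler spline is also the only obstruction to stopping, and it produces arbitrarily many blocked intervals of durations. Bounds on the other states are covered when the Euler spline satisfies them and the boundary states are safe in both time directions.
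\end{abstract}

\section{Introduction}

Chains of integrators are the standard model for planning jerk-limited, snap-limited and smoother motion, and every real axis has a finite stroke. Near the ends of the stroke, a state that is safe may still be hard to stop: the axis has to swing from one limit to the other, possibly many times. A complete planner must know how long this can last and what the motion looks like.

Without position constraints, order three is solved by Ruckig \cite{ruckig}, whose authors note that the feasible durations may have up to two gaps, called blocked intervals. Wang et al.\ \cite{tac} described optimal trajectories by the augmented switching law (ASL), the sequence of arcs and of tangent markers, i.e., isolated contacts with a state constraint. Wang, Hu and Jin \cite{source} constructed the switching surfaces of the triple integrator with position constraints and listed the ASLs allowed by Pontryagin's maximum principle (PMP). Their list contains alternating strings of tangent markers of any length, and it does not tell how long a string an optimal trajectory needs. At higher order, Wang et al.\ \cite{chatter} showed that the position constraint does not induce chattering. Karamzin et al.\ \cite{elevator} reduced the extremals with a prescribed number of contacts to algebraic equations. Neither work bounds that number or the optimal time.

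The tools used here come from approximation theory. Kolmogorov \cite{kolmogorov} proved that the Euler spline has the largest derivatives among functions on $\R$ with given bounds on the function and its $n$th derivative. Schoenberg \cite{schoenberg} and de Boor and Schoenberg \cite{deboorschoenberg} studied this extremal property through exponentially decaying splines, and the lower bound below adapts their idea. Counting sign changes of bang-bang splines is also classical \cite{cavaretta,karlin,pinkus}. Those works maximize a derivative at a point. The difficulty here is to control, uniformly, the extremals that belong to arbitrary boundary states.

This paper gives the global structure of time-optimal trajectories under a position constraint and a symmetric input bound. Theorem \ref{thm:count} counts their switchings and tangent markers for every order $n\geq2$. The remaining results concern $n\geq4$. Theorem \ref{thm:turnpike} shows that the Euler spline is a turnpike, i.e., a motion that every long optimal trajectory follows. Theorem \ref{thm:time}, the main result, determines the worst-case stopping time up to an additive constant. Theorems \ref{thm:trap} and \ref{thm:blocked} describe the safe states that cannot be stopped and the durations that are blocked. Corollary \ref{cor:box} states when further box constraints may be added.

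\section{Preliminaries}

\subsection{Hamiltonian Analysis}

Let $n\geq2$ and $\vx=(x_k)_{k=1}^n$. The problem is
\begin{subequations}\label{eq:problem}
\begin{align}
\min\quad&t_\f,\\
\mathrm{s.t.}\quad&\dot x_1=u,\quad\dot x_k=x_{k-1},\quad k=2,\dots,n,\\
&|u|\leq\bar u,\quad|x_n|\leq\bar x_n,\\
&\vx(0)=\vx_0,\quad\vx(t_\f)=\vx_\f.
\end{align}
\end{subequations}
Any bounded position interval has this form after a translation. The \emph{Euler spline} of order $n$ is
\begin{equation}
E(t)=\frac{4}{\pi^{n+1}}\sum_{m\geq0}\frac{(-1)^{m(n+1)}\cos((2m+1)\pi t)}{(2m+1)^{n+1}}.
\end{equation}
It is even and satisfies $E(t+1)=-E(t)$. With $M=E(0)$, it decreases from $M$ to $-M$ on $[0,1]$, with $E'<0$ on $(0,1)$. Its derivative $E^{(n)}=\pm1$ switches exactly on $\Z+\omega$, where $\omega=1/2$ for even $n$ and $\omega=0$ for odd $n$. For $n\geq3$, $E''(0)<0$. Put
\begin{equation}\label{eq:tau}
\tau=\left(\frac{\bar x_n}{M\bar u}\right)^{1/n},\qquad y(t)=\frac{x_n(\tau t)}{\bar u\tau^n}.
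\end{equation}
From now on time is measured in units of $\tau$. A trajectory $y$ is \emph{admissible} if $|y|\leq M$ and $|y^{(n)}|\leq1$. Its state is $\vx_y=(y^{(n-1)},\dots,y',y)$, and its control is $u=y^{(n)}$. The letter $C$ denotes positive constants that depend only on $n$.

A \emph{contact} is a time with $|y|=M$. For $y$ on $[0,T]$, let $A$ be the largest number such that there are contacts $t_0<\dots<t_A$ at which the sign of $y$ alternates; if there is no contact, let $A=0$. The intervals $[t_j,t_{j+1}]$ are the \emph{swings}. Call an admissible $y$ \emph{lean} if $u=\pm1$ with a finite number $S$ of switchings and
\begin{equation}\label{eq:lean}
S\leq A+n.
\end{equation}

A \emph{costate} is a function $\sigma$ for which $\mu=(-1)^{n-1}\sigma^{(n)}$ is a signed measure. It corresponds to $-\lambda_1$ in \cite{source}. We take $\sigma^{(n-1)}$ right-continuous. The pairing
\begin{equation}
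[\sigma,z]=\sum_{k=0}^{n-1}(-1)^k\sigma^{(k)}z^{(n-1-k)}
\end{equation}
satisfies
\begin{equation}\label{eq:green}
\dd[\sigma,z]=\sigma z^{(n)}\dd t+z\,\dd\mu.
\end{equation}
Define the measure $\dd w=|\sigma|\,\dd t+M\,\dd|\mu|$. Then $\dd[\sigma,z]\leq\dd w$ for every admissible $z$. On any interval $[s,s+1]$, Taylor's formula and the equivalence of norms on polynomials give, for admissible $z$,
\begin{equation}\label{eq:local}
|\vx_z(t)|\leq C,\qquad\sum_{k<n}|\sigma^{(k)}(t)|\leq Cw((s,s+1]).
\end{equation}

Let $\mathcal R_T$ be the set of pairs of states joined by an admissible trajectory on $[0,T]$. It is compact and convex. By Hermite interpolation it contains a ball about the origin, whose radius is locally uniform in $T>0$. The next lemma is the form of PMP that we need. It excludes degenerate costates.

\begin{lemma}\label{lem:pmp}
Let $z_0,z_1$ be admissible on $[0,T]$. Put $\vx_0=\vx_{z_0}(0)$ and $\vx_\f=\vx_{z_1}(T)$, and assume $(\vx_0,\vx_\f)\notin\mathcal R_T$. Let $\theta\in(0,1)$ be the largest number with $\theta(\vx_0,\vx_\f)\in\mathcal R_T$, and let $y$ join this pair. Then $y$ is lean, and there is a costate with
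\begin{equation}\label{eq:pmp}
\sigma u=|\sigma|,\qquad y\,\dd\mu=M\,\dd|\mu|,
\end{equation}
such that $W=w([0,T])>0$ and
\begin{equation}\label{eq:gap}
(1-\theta)W\leq[\sigma,z_1-z_0](t),\qquad0\leq t\leq T.
\end{equation}
\end{lemma}

\begin{proof}
Choose a nonzero functional $\ell(z)=\ell_1\cdot\vx_z(T)-\ell_0\cdot\vx_z(0)$ that supports $\mathcal R_T$ at $\theta(\vx_0,\vx_\f)$. Then $y$ maximizes $\ell$ over admissible trajectories, and $\ell(y)>0$. The trajectory $z=0$ satisfies the position constraint strictly. By the convex multiplier rule \cite[Sec.~8.3]{luenberger}, there is a measure $\mu$ with $y\,\dd\mu=M\,\dd|\mu|$ such that $y$ maximizes $\ell(z)-\int z\,\dd\mu$ subject only to $|z^{(n)}|\leq1$. Since $\theta<1$, neither endpoint is a contact.

Define $\sigma$ by $(-1)^{n-1}\sigma^{(n)}=\mu$ and $[\sigma,z](T)=\ell_1\cdot\vx_z(T)$ for all $z$. By \eqref{eq:green}, the maximized quantity equals
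\[
[\sigma,z](0)-\ell_0\cdot\vx_z(0)+\int_0^T\sigma z^{(n)}\dd t.
\]
The initial state is free, so the first two terms cancel for all $z$, and $\sigma u=|\sigma|$. Thus $\dd[\sigma,y]=\dd w$ and $W=\ell(y)$. Applying $\dd[\sigma,z]\leq\dd w$ to $z_0$ before $t$ and to $z_1$ after $t$ gives
\[
W/\theta=[\sigma,z_1](T)-[\sigma,z_0](0)\leq W+[\sigma,z_1-z_0](t).
\]
This implies \eqref{eq:gap}. In particular, $\sigma$ vanishes on no interval.

Cut $[0,T]$, at times that are not contacts, into $A+1$ intervals, each having contacts with at most one position limit. On each of them $\sigma^{(n-1)}$ is monotone, so $\sigma^{(n-1)}$ has at most $A+1$ sign changes. Each integration adds at most one. Hence $\sigma$ is piecewise monotone, has finitely many zeros, and has at most $A+n$ sign changes. So $y$ is lean.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $z$ be the mean of two distinct admissible trajectories on $[0,T)$, $T\leq\infty$, with the same initial state $\vx_0$. Then either $z$ passes infinitely often through a rest state $(0,\dots,0,\pm M)$, or there is $t_1\in(0,T)$ such that every state near $\vx_z(t_1)$ can be reached from $\vx_0$ in time $t_1$.
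\end{lemma}

\begin{proof}
We have $|z^{(n)}|<1$ on a set of positive measure. Suppose that the contact set has positive measure. Then it has infinitely many non-isolated points, and at each of them Rolle's theorem gives $z'=\dots=z^{(n-1)}=0$.

Otherwise there are a contact-free interval $[t_0,t_1]\subset(0,T)$ and a subset $F$ of positive measure on which $|z^{(n)}|$ is bounded away from $1$. On $F$, add to the control a small polynomial of degree less than $n$. The trajectory stays admissible up to $t_1$. The linear map from the polynomial to the change of the state at $t_1$ is a Gram matrix in suitable bases, hence invertible.
\end{proof}

\subsection{Theoretical Results in \cite{kolmogorov} and \cite{schoenberg}}

Kolmogorov's theorem \cite{kolmogorov} states that if $z$ is admissible on all of $\R$, then
\begin{equation}\label{eq:kolmogorov}
\|z^{(k)}\|_\infty\leq\|E^{(k)}\|_\infty,\qquad0<k<n,
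\end{equation}
and that $z(t)=E(s)$ implies $|z'(t)|\leq|E'(s)|$. Let $E^{-1}$ be the inverse of $E$ on $[0,1]$. The second statement says that
\begin{equation}\label{eq:comparison}
E^{-1}\circ z\ \text{ is $1$-Lipschitz.}
\end{equation}
So each swing of such a $z$ lasts at least $1$. If it lasts exactly $1$, then $z$ coincides there with a shift of $E$.

Let $B_m$ be the cardinal B-spline of degree $m-1$ supported on $[0,m]$, and write $B=B_n$. Define the Euler--Frobenius polynomial
\begin{equation}
\Pi(\xi)=\sum_{l\geq0}B(l+1-\omega)\,\xi^l.
\end{equation}
Its degree is $n-1$ for even $n$ and $n-2$ for odd $n$. Its roots are negative and simple, and they are permuted by $\xi\mapsto1/\xi$ \cite{schoenberg}. As the degree is odd, $-1$ is a root. For $n\geq4$ there are further roots, and we define
\begin{equation}
\rho=\rho_n=\min\{r>1:\Pi(-r)=0\}.
\end{equation}
Write $\Pi(-\xi)=(\xi-1)Q(\xi)$. Every root of $Q$ has modulus at most $1/\rho$ or at least $\rho$.

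Let $\sh$ be the shift $\sh c_j=c_{j+1}$. Take $P=Q$ and $\varrho=\rho$, or $P=\Pi$ and $\varrho=1$. For a sequence $c$, put $r_j=P(\sh)c_j$ and $\|c\|_p=\max_{0\leq l<\deg P}|c_{p+l}|$. Then, for $p\leq i\leq p'$,
\begin{multline}\label{eq:linear}
|c_i|\leq C\Big(\rho^{p-i}\|c\|_p+\varrho^{i-p'}\|c\|_{p'}\\
+\sum_{p\leq j<i}\rho^{j-i}|r_j|+\sum_{i\leq j<p'}\varrho^{i-j}|r_j|\Big).
\end{multline}
Indeed, Lagrange interpolation splits $c$ into one component $c^\xi$ for each root $\xi$ of $P$, with $c^\xi_{j+1}=\xi c^\xi_j+r_j/P'(\xi)$. Solve this recursion forward from $p$ if $|\xi|<1$, and backward from $p'$ otherwise.

\section{Global Structure of Time-Optimal Trajectories}

Section \ref{sec:count} counts arcs and tangent markers. Section \ref{sec:turnpike} deduces that optimal trajectories follow the Euler spline. Section \ref{sec:time} uses this to find the decay rate of the costate, and hence the stopping time. Section \ref{sec:consequences} draws consequences for feasibility.

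\subsection{Number of Arcs and Tangent Markers}\label{sec:count}

\begin{theorem}\label{thm:count}
Let $n\geq2$, and let \eqref{eq:problem} be feasible with $\vx_0\neq\vx_\f$. Then the optimal trajectory exists, is unique, and is lean. Every lean trajectory on $[0,T]$ satisfies
\begin{equation}\label{eq:count}
T-n-1\leq S\leq A+n\leq T+2n.
\end{equation}
Its number $N$ of contacts in $(0,T)$ satisfies $A-1\leq N\leq S+n-1$. Thus $S$, $A$ and $N$ all differ from $T$ by at most $3n$.
\end{theorem}

\begin{proof}
Let $y$ be lean. Take $\kappa<1$, and $\alpha>1$ with $\alpha\kappa^n<1$. The function $\alpha E(\kappa t)-y(t)$ alternates in sign at the points $j/\kappa$, so it has at least $\kappa T-1$ sign changes. Its $n$th derivative has the sign of $-u$. Rolle's theorem gives $S\geq\kappa T-1-n$. Let $\kappa\uparrow1$.

Next take $\kappa>1$, and $\alpha<1$ with $\alpha\kappa^n>1$. The function $y(t)-\alpha E(\kappa t+\omega)$ has at least $A$ sign changes, while its $n$th derivative has at most $\kappa T$. Letting $\kappa\downarrow1$ gives $A\leq T+n$. This proves \eqref{eq:count}. Each contact in $(0,T)$ is a sign change of $y'$, and $y'$ has at most $S+n-1$ of them. This gives the bounds on $N$.

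An optimal trajectory $y^*$, of duration $T^*>0$, exists by the Arzel\`a--Ascoli theorem. If there were two, their mean $z$ would be optimal. In the first case of Lemma \ref{lem:mean} a loop could be cut out of $z$. In the second case, a state slightly later on $z$ could be reached at time $t_1$. Both contradict optimality.

For $T<T^*$, apply Lemma \ref{lem:pmp} with $z_0$ and $z_1$ the initial and final pieces of $y^*$ of duration $T$. We obtain lean trajectories $y_T$ and factors $\theta_T$. As $T\uparrow T^*$, the pair $(\vx_0,\vx_{y^*}(T))\in\mathcal R_T$ tends to $(\vx_0,\vx_\f)$. Since $\mathcal R_T$ is convex and contains a fixed ball about the origin, $\theta_T\to1$.

By \eqref{eq:count}, there is a subsequence along which $S$ and $A$ are constant and the switching times converge. The limit is optimal, so it is $y^*$. In the limit switchings can only disappear. Contacts with opposite limits cannot merge, because the velocities are bounded. Hence $y^*$ satisfies \eqref{eq:lean}.
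\end{proof}

\subsection{The Euler Turnpike}\label{sec:turnpike}

From now on $n\geq4$. Let $y$ be lean on $[0,T]$. If $A=0$, then $T\leq2n+1$. Otherwise fix alternating contacts $t_0<\dots<t_A$. Replacing $y$ by $-y$ if needed, assume $y(t_j)=(-1)^jM$.

Given a small $\eta>0$, call an index $j$ \emph{regular} if $0<j<A$, $2\leq t_j\leq T-2$, and the following hold.
\begin{itemize}
\item[(R1)] $|t_{j+1}-t_j-1|\leq\eta$, and $t_j$ is the only contact in $(t_{j-1},t_{j+1})$.
\item[(R2)] The control has exactly one switching $s_j$ within distance $2/3$ of $t_j+\omega$. It satisfies $|s_j-t_j-\omega|\leq\eta$ and has the direction of the switching of $E^{(n)}$ at $j+\omega$.
\end{itemize}

\begin{lemma}\label{lem:regular}
If $T\geq1$ and $A\geq1$, then
\begin{equation}\label{eq:excess}
t_0+(T-t_A)+\sum_{j<A}|t_{j+1}-t_j-1|\leq C.
\end{equation}
The number of irregular indices is bounded in terms of $n$ and $\eta$.
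\end{lemma}

\begin{proof}
We first show that swings far from the ends cannot be much shorter than $1$. Let $[t_j,t_{j+1}]$ be at distance at least $D$ from both ends, where $D\geq1$ is an integer. For $0\leq k<D$, take a smooth cutoff $0\leq\chi_k\leq1$ that equals $1$ within distance $k$ of the swing and $0$ beyond distance $k+1$. By \eqref{eq:local}, we can arrange $|(\chi_ky)^{(n)}|\leq C_0$, where $C_0>1$ depends only on $n$. Put
\[
q=1-1/C_0,\qquad p_k=q^{D-1-k}/C_0,\qquad z=\sum_{k<D}p_k\chi_ky.
\]
Where $\chi_k$ varies, $|z^{(n)}|\leq C_0p_k+\sum_{l>k}p_l=1$. On the swing, $z=(1-q^D)y$. So $z$, extended by zero, is admissible on $\R$. By \eqref{eq:comparison} and $E''(0)<0$,
\[
t_{j+1}-t_j\geq1-Cq^{D/2}.
\]
By \eqref{eq:local}, every swing lasts at least $1/C$. Hence $\sum_j(1-(t_{j+1}-t_j))_+\leq C$. On the other hand, the left side of \eqref{eq:excess} without absolute values equals $T-A$, which is at most $2n+1$ by \eqref{eq:count}. This proves \eqref{eq:excess}.

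For small $\beta>0$, call $j$ \emph{good} if $2\leq j\leq A-2$, the four swings from $t_{j-2}$ to $t_{j+2}$ have lengths within $\beta$ of $1$, and $t_j$ is at distance at least $1/\beta$ from both ends. All but $C/\beta$ indices are good. As $\beta\to0$, the functions $(-1)^jy(t_j+\cdot)$ with good $j$ tend to $E$ in $C^{n-1}[-2,2]$, uniformly in $y$ and $j$. Indeed, every subsequential limit is admissible on $\R$ and has four swings of length $1$, so it equals $E$ on $[-2,2]$ by \eqref{eq:comparison}.

Choose $\beta$ small in terms of $\eta$. Then a good index satisfies (R1), because $E''\neq0$ at the integers. Moreover $y^{(n-1)}$ has a local extremum within $\eta$ of $t_j+\omega$, of the same type as that of $E^{(n-1)}$ at $j+\omega$. This gives a switching $s_j$ as in (R2), except that it may not be the only one. By \eqref{eq:lean}, at most $n+C/\beta$ switchings are not among these $s_j$. Each of them makes at most two good indices irregular.
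\end{proof}

A \emph{block} is a maximal run $a,\dots,b$ of regular indices. On a block put
\begin{gather*}
\gamma_j=s_{j+1}-s_j-1,\qquad\hat\gamma_i=\max_{|j-i|\leq2n}|\gamma_j|,\\
\Omega_j=\rho^{a-j}+\rho^{j-b}.
\end{gather*}
Here $\gamma_j$ is defined for $a\leq j<b$, and $|\gamma_j|\leq3\eta$. The quantity $\hat\gamma_i$ is defined for the \emph{inner} indices $a+2n\leq i<b-2n$.

\begin{lemma}\label{lem:block}
For all sufficiently small $\eta$, with constants independent of $\eta$,
\begin{equation}\label{eq:gamma}
\sum_j|\gamma_j|\leq C\eta,\qquad|\gamma_j|\leq C\eta\,\Omega_j.
\end{equation}
Let $i$ be inner, and shift time so that $s_i=i+\omega$. Then, for $|j-i|\leq n+1$ and $|t-i|\leq n+2$,
\begin{equation}\label{eq:close}
|t_j-j|+|\vx_y(t)-\vx_E(t)|\leq C\hat\gamma_i.
\end{equation}
\end{lemma}

\begin{proof}
After the shift, put $v_j=s_j-j-\omega$ and $h=y-E$, and let $J=[i-n-2,i+n+2]$. We have $|v_j|\leq C\hat\gamma_i$ for $|j-i|\leq n+3$. On $J$, the function $h^{(n)}$ consists of pulses of height $\pm2$ between $j+\omega$ and $s_j$. So $\|h^{(n)}\|_{L^1(J)}\leq C\hat\gamma_i$.

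For $|j-i|\leq n+1$, the contact $t_j$ lies within $C\eta$ of $j$. Since $|y|\leq M$ and $|E|\leq M$,
\[
(-1)^jh(j)\leq0\leq(-1)^jh(t_j).
\]
Thus $h$ has at least $n$ well separated zeros in $J$, and therefore $\|h\|_{C^{n-1}(J)}\leq C\hat\gamma_i$. From $E'(t_j)=-h'(t_j)$ and $E''(j)\neq0$ we get $|t_j-j|\leq C\hat\gamma_i$. This proves \eqref{eq:close}. Since $y'(t_j)=0$, we also have
\[
|h(j)|=|y(j)-y(t_j)|\leq C\hat\gamma_i^2.
\]

The $n$th forward difference of $h$ at the integer $k=i-1+2\omega$ equals $\int B(t-k)h^{(n)}(t)\,\dd t$, and it is $O(\hat\gamma_i^2)$. The pulse at $j+\omega$ has integral $2(-1)^jv_j$, up to a sign independent of $j$. As $B$ is Lipschitz, we obtain $\Pi(-\sh)v_i=O(\hat\gamma_i^2)$. Since $(\sh-1)v=\gamma$, this reads
\begin{equation}
|Q(\sh)\gamma_i|\leq C\hat\gamma_i^2.
\end{equation}
The last inequality does not depend on the shift of time. Apply \eqref{eq:linear} with $P=Q$, $p=a+2n$ and $p'=b-2n$:
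\begin{equation}\label{eq:bootstrap}
|\gamma_i|\leq C\eta\,\Omega_i+C\sum_{j\text{ inner}}\rho^{-|i-j|}\hat\gamma_j^2.
\end{equation}
For indices that are not inner, \eqref{eq:bootstrap} is trivial.

Let $\Gamma=\sum_i|\gamma_i|$. Summing \eqref{eq:bootstrap} gives $\Gamma\leq C\eta+C\eta\Gamma$, so $\Gamma\leq C\eta$ for small $\eta$. Let $G=\max_i|\gamma_i|/\Omega_i$. Since $\hat\gamma_j\leq CG\Omega_j$ and $\rho^{-|i-j|}\Omega_j\leq\Omega_i$, \eqref{eq:bootstrap} gives $G\leq C\eta+C\Gamma G$. So $G\leq C\eta$.
\end{proof}

\begin{theorem}\label{thm:turnpike}
Let $n\geq4$, and let $y$ be time-optimal, or merely lean, on $[0,T]$ with $T\geq1$. Then $[0,T]$ can be divided into at most $C$ intervals $[T_1,T_2]$, each with a phase $\phi$ such that
\begin{equation}\label{eq:turnpike}
|\vx_y(t)-\vx_E(t+\phi)|\leq C\left(\rho^{T_1-t}+\rho^{t-T_2}\right)
\end{equation}
for $T_1\leq t\leq T_2$. The constant does not depend on the boundary states.
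\end{theorem}

\begin{proof}
On an interval of length at most $C$, \eqref{eq:turnpike} follows from \eqref{eq:local}. This covers the case $A=0$. Otherwise fix $\eta$ as in Lemma \ref{lem:block}. By Lemma \ref{lem:regular}, there are at most $C$ blocks, and the intervals $[t_a,t_b]$ cover $[0,T]$ except for at most $C$ intervals of length at most $C$.

Let $m$ be a middle index of a block. By \eqref{eq:gamma},
\[
|(s_i-i)-(s_m-m)|\leq C\Omega_i.
\]
Take $\phi=m+\omega-s_m$. For inner $i$ and $t\in[t_i,t_{i+1}]$, \eqref{eq:close} and the Lipschitz continuity of $\vx_E$ give $|\vx_y(t)-\vx_E(t+\phi)|\leq C\Omega_i$. For the other indices of the block this bound is trivial. By \eqref{eq:excess}, differences of indices and differences of contact times agree up to $C$. This gives \eqref{eq:turnpike} on $[t_a,t_b]$. If $y$ was replaced by $-y$, add $1$ to $\phi$.
\end{proof}

\subsection{Sharp Stopping Time}\label{sec:time}

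By \eqref{eq:gap}, the margin needed to stop in time $T$ is controlled by the size of the costate at time $T$. Along the turnpike, the costate obeys an almost constant linear recursion.

\begin{lemma}\label{lem:decay}
In Lemma \ref{lem:pmp}, let $z_1=0$ and $T\geq2$. Then
\[
w((T-1,T])\leq C\rho^{-T}W.
\]
\end{lemma}

\begin{proof}
Put $g(t)=w((t,T])$. This function is nonincreasing, and $g(0)=W$. Since $y$ ends at the origin, $g=-[\sigma,y]$. By \eqref{eq:local}, $g(t)\leq C(g(t)-g(t+1))$ for $t\leq T-1$. Hence $g(t+1)\leq qg(t)$ for some $q<1$ depending only on $n$.

If $A=0$, then $T$ is bounded and there is nothing to prove. Otherwise put $g_j=g(t_j)$. By \eqref{eq:excess},
\begin{equation}\label{eq:rough}
g_{j+l}\leq Cq^lg_j\qquad(l\geq0).
\end{equation}
We improve $q$ to $1/\rho$ on each block $a,\dots,b$.

By \eqref{eq:pmp} and (R1), $\sigma$ is a spline of degree $n-1$ on $[t_a,t_b]$ with the simple knots $t_j$. For $a\leq j\leq b-n$, let $c_j$ be its coefficient at the normalized B-spline $N_j$ with knots $t_j,\dots,t_{j+n}$. The knots are almost uniform, so the local stability of the B-spline basis \cite{deboor} and \eqref{eq:local} give
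\begin{gather}
|c_j|\leq C\int_{t_j}^{t_{j+n}}|\sigma|\,\dd t\leq Cg_j,\label{eq:coef}\\
g_i=|[\sigma,y](t_i)|\leq C\sum_{j=i-n+1}^{i}|c_j|,\label{eq:coefback}
\end{gather}
where $a+n\leq i\leq b-n$.

The costate vanishes at each switching $s_i$. For inner $i$, \eqref{eq:close} gives $N_j(s_i)=B(i+\omega-j)+O(\hat\gamma_i)$, and only $i-n\leq j\leq i$ can contribute. Using $B(n-t)=B(t)$, the equation $\sigma(s_i)=0$ becomes
\begin{equation}\label{eq:dualrec}
|\Pi(\sh)c_{i-n+1}|\leq C\hat\gamma_i\,g_{i-n}.
\end{equation}

Let $G=\max_{a\leq j\leq b}\rho^{j-a}g_j$. Apply \eqref{eq:linear} with $P=\Pi$, $p=a+2n$ and $p'=b-3n$. By \eqref{eq:dualrec}, the monotonicity of $g$, and $\sum_i\hat\gamma_i\leq C\eta$, the two sums in \eqref{eq:linear} are at most $C\eta G\rho^{a-i}$. Together with \eqref{eq:coef} and \eqref{eq:coefback}, this yields
\[
g_i\leq C\rho^{a-i}(g_a+\eta G)+Cg_{b-3n}
\]
for $a+3n\leq i\leq b-3n$. By \eqref{eq:rough}, there is an $l$ depending only on $n$ such that the last term is at most $g_i/2$ when $i\leq b-3n-l$. For these $i$,
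\[
\rho^{i-a}g_i\leq Cg_a+C\eta G.
\]
The remaining indices lie within a fixed distance of $a$ or $b$. Since $g$ is nonincreasing, the same bound holds for them with a larger constant, also when the block is short. Therefore $G\leq Cg_a+C\eta G$.

None of these constants depends on $\eta$. Fixing $\eta$ small in terms of $n$ gives
\[
g_b\leq C\rho^{a-b}g_a.
\]
By Lemma \ref{lem:regular} and \eqref{eq:count}, there are at most $C$ blocks, and their lengths $b-a$ add up to at least $T-C$. All of them end before time $T-1$. Multiplying the estimates, and using monotonicity between blocks, gives $g(T-1)\leq C\rho^{-T}W$.
\end{proof}

The rate $\rho$ is attained on the Euler spline itself. The costate below is one of Schoenberg's eigensplines \cite{schoenberg}. We verify that it has the signs required by \eqref{eq:pmp}.

\begin{lemma}\label{lem:eigen}
There is a costate $\sigma_*$ on $\R$ with $\sigma_*E^{(n)}\geq0$,
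\[
\sigma_*(t+1)=-\frac{\sigma_*(t)}{\rho},\qquad(-1)^{n-1}\sigma_*^{(n)}=\sum_{j\in\Z}(-\rho)^{-j}\delta_j,
\]
where $\delta_j$ is the unit mass at $j$.
\end{lemma}

\begin{proof}
For $r\geq1$, put $\psi_m(t)=\sum_j(-r)^{-j}B_m(t-j)$. Then $\psi_m(t+1)=-\psi_m(t)/r$ and $\psi_m'=(1+r)\psi_{m-1}$, and
\[
\psi_n^{(n)}=(1+r)^n\sum_j(-r)^{-j}\delta_j.
\]
The function $\psi_1$ changes sign exactly at the integers. Suppose that the sign changes of $\psi_{m-1}$ form a translate of $\Z$. Then $\psi_m$ is strictly monotone between two consecutive ones, and it has opposite signs at them. So the zeros of $\psi_m$ are simple and again form a translate of $\Z$. Moreover, its local maxima are positive and its local minima are negative.

Let $\zeta(r)$ be a zero of $\psi_n$, chosen to depend smoothly on $r$. It is a local extremum of $\psi_{n+1}$, so $\psi_{n+1}(\zeta)\psi_n'(\zeta)<0$. The recurrence
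\[
nB_{n+1}(t)=tB_n(t)+(n+1-t)B_n(t-1)
\]
gives $n\psi_{n+1}(\zeta)=r(1+r)\,\partial_r\psi_n(\zeta)$. Hence
\[
\zeta'(r)=-\frac{n\psi_{n+1}(\zeta)}{r(1+r)\psi_n'(\zeta)}>0.
\]
Also, $\zeta(r)\in\Z+\omega$ if and only if $\Pi(-r)=0$. Thus $\zeta(1)\in\Z+\omega$ and $\zeta(\rho)=\zeta(1)+1$.

Put $\sigma_r=(-1)^{n-1}(1+r)^{-n}\psi_n$. Its measure $\mu_r=\sum_j(-r)^{-j}\delta_j$ satisfies $E\,\dd\mu_r=M\,\dd|\mu_r|$. For $r=1$ and for $r=\rho$, the product $\sigma_rE^{(n)}$ has constant sign. The two signs are opposite, because the zeros of $\sigma_r$ have advanced by exactly one arc of $E$.

For $r=1$, the function $[\sigma_1,E]$ has period $1$. So \eqref{eq:green} gives $\int_0^1\sigma_1E^{(n)}\dd t+M=0$, and the sign is negative. Hence $\sigma_*=\sigma_\rho$ has the stated properties.
\end{proof}

Let $\mathcal V$ be the set of \emph{safe} states, i.e., the initial states of trajectories admissible on $[0,\infty)$. Then $(1-\eps)\mathcal V$ consists of the states that remain safe when both bounds are multiplied by $1-\eps$. Let $t_\f^*(\vx)$ be the minimum time from $\vx$ to the origin, and put
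\begin{equation}
L(\eps)=\frac{\ln(1/\eps)}{\ln\rho_n},\qquad0<\eps<1.
\end{equation}

\begin{theorem}\label{thm:time}
Let $n\geq4$. There is a constant $C$, depending only on $n$, such that the following hold for all $\eps\in(0,1)$.
\begin{enumerate}
\item If $T\geq L(\eps)+C$ and $\vx$ is the initial state of a trajectory admissible on $[0,T]$, then $(1-\eps)\vx$ can be steered to the origin in time $T$.
\item $t_\f^*((1-\eps)\vx_E(0))\geq L(\eps)-C$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:law}
\left|\sup_{\vx\in(1-\eps)\mathcal V}t_\f^*(\vx)-\frac{\ln(1/\eps)}{\ln\rho_n}\right|\leq C.
\end{equation}
\end{theorem}

\begin{proof}
1) If $(\vx,\vzero)\in\mathcal R_T$, the claim follows by scaling. Otherwise apply Lemma \ref{lem:pmp}, with $z_0$ the given trajectory and $z_1=0$. Evaluate \eqref{eq:gap} at $t=T$, and use \eqref{eq:local} and Lemma \ref{lem:decay}:
\[
(1-\theta)W\leq Cw((T-1,T])\leq C\rho^{-T}W.
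\]
Hence
\begin{equation}\label{eq:theta}
1-\theta\leq C\rho^{-T}.
\end{equation}
This is at most $\eps$ once $T\geq L(\eps)+C$. Since $\theta\vx$ can be stopped in time $T$, so can $(1-\eps)\vx$.

2) Let $z$ be admissible on $[0,\infty)$ with $\vx_z(0)=(1-\eps)\vx_E(0)$. By \eqref{eq:green} and Lemma \ref{lem:eigen}, the function $[\sigma_*,E-z]$ is nondecreasing. Its jump at an integer $j\geq1$ equals $\rho^{-j}(M-(-1)^jz(j))$. It starts from a value at least $-C\eps$, and it tends to $0$ as $t\to\infty$. Therefore
\[
M-(-1)^jz(j)\leq C\eps\rho^j,\qquad j\geq1.
\]
Since also $z(0)>0$, we obtain
\begin{equation}\label{eq:forced}
(-1)^jz(j)>0\quad\text{for all integers }0\leq j\leq L(\eps)-C.
\end{equation}
A trajectory that stops at time $T$, extended by zero, vanishes at the first integer $j\geq T$. So $T\geq L(\eps)-C$, with a larger $C$. Finally $\vx_E(0)\in\mathcal V$, which gives \eqref{eq:law}.
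\end{proof}

\begin{remark}
By Theorems \ref{thm:count} and \ref{thm:time}, the globally optimal trajectory from $(1-\eps)\vx_E(0)$ to the origin has $L(\eps)+O(1)$ tangent markers. Thus, at every order $n\geq4$, the long alternating strings of the kind listed in \cite{source} are needed by optimal trajectories. No finite list of ASLs is complete, even for a fixed box and a stationary target. For $n=3$ the only root of $\Pi$ is $-1$, so $\rho_3$ is undefined and \eqref{eq:law} does not apply.
\end{remark}

\subsection{Unstoppable States, Blocked Durations and Full Boxes}\label{sec:consequences}

Theorem \ref{thm:time} leaves open the safe states that have no margin.

\begin{theorem}\label{thm:trap}
Let $n\geq4$. A state $\vx\in\mathcal V$ cannot be steered to the origin if and only if exactly one trajectory $y$ admissible on $[0,\infty)$ starts from it. In that case, for some $\phi$,
\[
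\vx_y(t)-\vx_E(t+\phi)=O(\rho^{-t})\qquad(t\to\infty).
\]
\end{theorem}

\begin{proof}
A state that can be stopped has many admissible continuations, since the origin has. Conversely, suppose that $\vx$ has two, and let $z$ be their mean. In the first case of Lemma \ref{lem:mean}, $z$ passes through a rest state, from which a slow monotone motion leads to the origin. In the second case, $(1-\eps)\vx_z(t_1)$ can be reached for small $\eps$. This state can be stopped by Theorem \ref{thm:time}.

Now let $\vx$ be unstoppable, with continuation $y$. For each $T$, Lemma \ref{lem:pmp} gives a lean trajectory $y_T$ from $\theta_T\vx$ to the origin, and $\theta_T\to1$ by \eqref{eq:theta}. By compactness and uniqueness of the continuation, $y_T\to y$ in $C^{n-1}$ on bounded intervals.

Apply Theorem \ref{thm:turnpike} to $y_T$. Pass to a subsequence along which the number of intervals is constant, their endpoints converge in $[0,\infty]$, and their phases converge modulo $2$. One of the intervals has a finite limit for $T_1$, while $T_2\to\infty$. On it, \eqref{eq:turnpike} passes to the limit and gives the claim.
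\end{proof}

Let $\mathcal K\subset\mathcal V$ be the set of states that lie on a trajectory admissible on all of $\R$. It contains every state that can be both reached from rest and stopped.

\begin{theorem}\label{thm:blocked}
Let $n\geq4$ and $\eps\in(0,1)$. Any two states of $(1-\eps)\mathcal K$ can be joined in every duration $T\geq2L(\eps)+C$. This threshold is sharp up to the constant. For $\vx_0=\vx_\f=(1-\eps)\vx_E(0)$, every positive even integer is a feasible duration, while no odd integer $T\leq2L(\eps)-C$ is feasible. This pair therefore has at least $L(\eps)-C$ blocked intervals.
\end{theorem}

\begin{proof}
Admissibility is preserved by time reversal. By Theorem \ref{thm:time}, one can stop from $\vx_0$, wait at the origin, and then start toward $\vx_\f$. This proves the first claim.

For the stated pair, $(1-\eps)E$ realizes the even durations. Let $z$ realize an odd duration $T$, and extend it on both sides by shifts of $(1-\eps)E$. Since $E$ is even, \eqref{eq:forced} applies to both $z$ and $z(T-\cdot)$. If $T\leq2L(\eps)-C$, write $T=j+j'$ with $j$ and $j'$ in the range of \eqref{eq:forced}. Then $(-1)^jz(j)>0$ and $(-1)^{j'}z(j)>0$. This is impossible, because $j+j'$ is odd.
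\end{proof}

\begin{remark}
The set of feasible durations is closed. So the right end of each blocked interval is the duration of a locally time-optimal trajectory. Under a position constraint, the number of such local optima has no bound in terms of $n$ when $n\geq4$. This contrasts with the two blocked intervals of \cite{ruckig}.
\end{remark}

\begin{corollary}\label{cor:box}
Let $n\geq4$. Add to \eqref{eq:problem} box constraints on $x_1,\dots,x_{n-1}$ that allow, in the original units, all values
\[
|x_k|\leq\bar u\,\tau^k\,\|E^{(n-k)}\|_\infty.
\]
For boundary states in $\mathcal K$, the feasible trajectories do not change. Hence Theorems \ref{thm:count}, \ref{thm:turnpike} and \ref{thm:blocked} hold for these boundary states under the full box constraints, and \eqref{eq:law} holds with $\mathcal K$ in place of $\mathcal V$.
\end{corollary}

\begin{proof}
An admissible trajectory between two states of $\mathcal K$ extends to one that is admissible on $\R$. By \eqref{eq:kolmogorov}, it satisfies the added constraints. The origin and the states $(1-\eps)\vx_E(0)$ lie in $\mathcal K$.
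\end{proof}

For fixed input and state bounds, the hypothesis of Corollary \ref{cor:box} holds whenever the stroke is short enough, since $\tau\to0$ as $\bar x_n\to0$.

\section{Numerical Values}

Table \ref{tab:values} lists the constants for the lowest orders. They are evaluated from the closed forms above, and no simulation is involved. The last column is the increase of the leading term in \eqref{eq:law}, in units of $\tau$, when the margin is divided by ten.

\begin{table}[!h]
\centering
\caption{Constants in the Stopping-Time Law.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$n$&$M$&Coefficients of $\Pi$, rescaled&$\rho_n$&$\frac{\ln10}{\ln\rho_n}$\\
\midrule
4&$5/384$&$1,23,23,1$&$21.95$&$0.75$\\
5&$1/240$&$1,11,11,1$&$9.90$&$1.00$\\
6&$61/46080$&$1,237,1682,1682,237,1$&$6.12$&$1.27$\\
7&$17/40320$&$1,57,302,302,57,1$&$4.54$&$1.52$\\
\bottomrule
\end{tabular}
\end{table}

The first two rates are $\rho_4=11+2\sqrt{30}$ and $\rho_5=5+2\sqrt6$. For a snap-limited axis, the worst-case stopping time in the original units is therefore
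\[
\left(\frac{384\,\bar x_4}{5\,\bar u}\right)^{1/4}\left(\frac{\ln(1/\eps)}{\ln(11+2\sqrt{30})}+O(1)\right).
\]

\section{Conclusion and Contribution}

This paper studied time-optimal control of the chain of $n$ integrators with a bounded position and a symmetric input bound. For $n\geq2$, the optimal duration fixes the numbers of switchings and tangent markers up to $3n$. For $n\geq4$, a single periodic motion, the Euler spline, governs all long optimal trajectories. Every safe state that cannot be stopped converges to it. Its linearization gives the worst-case stopping time $\tau\ln(1/\eps)/\ln\rho_n+O(\tau)$, and the duration beyond which no transfer between states of $(1-\eps)\mathcal K$ is blocked has twice this leading term.

The additive constants in Theorems \ref{thm:turnpike}, \ref{thm:time} and \ref{thm:blocked} are not explicit. Asymmetric input bounds, and state bounds that the Euler spline violates, are not treated. For the worst minimum time over all pairs in $(1-\eps)\mathcal K$, the results give only the bounds $L(\eps)-C$ and $2L(\eps)+C$.

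\end{document}
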